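# The Limits of Variance Reduction for Energy Estimators in Replica Exchange Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swaps in replica exchange stochastic gradient Langevin dynamics become exponentially rare as the variance of the energy estimator grows. With learning rate $\eta$, batch size $n$ and a full pass every $m$ iterations, Deng et al. (2021) bound this variance by $O(m^2\eta/n)$. We determine how small it can be made along a Langevin diffusion in equilibrium, including the leading constant. At temperature $\tau$ and gradient noise $\varsigma^2$, the minimax mean squared error of estimators that evaluate losses is asymptotically $\frac{6}{\pi^2}\tau\varsigma^2\frac{\eta}{n}\log^2m$. For $C$-smooth losses, access to gradients replaces $\log m$ by $\log(C\eta m)$. Allowing all derivatives, arbitrary query points and knowledge of the future gains exactly a further factor of three. The lower bounds hold for adaptive and biased estimators.

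## 1 Introduction

Replica exchange stochastic gradient Langevin dynamics (reSGLD) lets a cold chain escape local modes by swapping with a hot one (Deng et al., 2020). Each swap depends on an energy difference estimated from a mini-batch. The resulting bias is corrected by a penalty (Ceperley & Dewing, 1999), which suppresses swaps exponentially in the variance of the estimate. Deng et al. (2021) therefore apply the SVRG control variate (Johnson & Zhang, 2013) to the energy. Their variance bound $m^2\eta/n$ enters their swapping rate, their convergence rate and their discretization error.

This raises the question of the best possible replacement for $m^2\eta/n$. An estimator may store old evaluations, choose data adaptively and use gradients. It also sees the trajectory, which carries information about the energy that drives it. A lower bound must account for all of this.

We answer the question in equilibrium. Write $\rho=\tau\eta\varsigma^2/n$. The worst-case mean squared errors are asymptotically as follows, in the range stated in Theorem 3.

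| Estimator | Mean squared error |
|---|---|
| Deng et al. (2021) | $(m+1)\rho$ |
| Best using losses at past iterates | $\frac6{\pi^2}\rho\log^2m$ |
| Best using losses and gradients at past iterates | $\frac6{\pi^2}\rho\log^2(C\eta m)$ |
| Best unrestricted | $\frac2{\pi^2}\rho\log^2(C\eta m)$ |

To leading order, gradients remove the contribution of all time scales shorter than $1/C$. A non-convex example shows that they can be useless on all longer scales.

## 2 Preliminaries

Write the energy as $L=\frac1N\sum_{i=1}^Nf_i$, where $f_i:\mathbb R^d\to\mathbb R$ is $N$ times the loss of the $i$-th data point and $N\ge2$. We consider
$$dX_t=-\nabla L(X_t)\,dt+\sqrt{2\tau}\,dW_t,\qquad X_0\sim\pi_\tau\propto e^{-L/\tau},\qquad\beta_k=X_{k\eta}.$$
An instance is *admissible* if the $f_i$ are $C$-smooth, $L$ is dissipative, and the one-sample gradient variance under $\pi_\tau$ is at most $\varsigma^2$ (Assumptions 1–3 in Appendix A). To avoid rounding, let $q=1/(C\eta)$ be a positive integer dividing $m$, and put $M=m/q=C\eta m$.

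An epoch starts with a full pass, which supplies every $f_i(\beta_0)$ free of charge. An estimator then makes at most $nm$ queries, each concerning one $f_i$, and outputs $\widetilde L_1,\dots,\widetilde L_m$. Its risk is
$$\mathcal R=\frac1m\sum_{k=1}^m\mathbb E\big(\widetilde L_k-L(\beta_k)\big)^2.$$
For example, with batches $B_k$ of $n$ independent uniform indices, the estimator of Deng et al. (2021) is
$$\widetilde L_k=L(\beta_0)+\frac1n\sum_{i\in B_k}\big(f_i(\beta_k)-f_i(\beta_0)\big).\tag{1}$$

A user of SGLD knows the injected noise but not the mini-batch noise. We accordingly let estimators observe $\widetilde W=W+W'/m$, where $W'$ is an independent Brownian motion. The exact pair $(X,W)$ would disclose the full gradient.

We distinguish three classes of estimators, all possibly adaptive, randomized and biased.

- **Loss-only.** Before outputting $\widetilde L_k$, it sees the iterates and $\widetilde W$ up to iteration $k$. A query returns $f_i(\beta_s)$ for a chosen $i$ and $s\le k$.
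- **First-order.** The same, but a query also returns $\nabla f_i(\beta_s)$.
- **Unrestricted.** It sees the whole epoch and also receives every $f_i(\beta_m)$ for free. A query returns the value and all derivatives of $f_i$ at any point of $\mathbb R^d$.

Let $\mathcal R^*_{\rm loss}$, $\mathcal R^*_{\rm grad}$ and $\mathcal R^*_{\rm any}$ be the minimax risks over admissible instances of all dimensions.

## 3 Variance Reduction with Recurring Mini-Batches

A batch evaluated at two iterations measures the energy difference between them. Estimator (1) always measures back to iteration $0$, so its measurements deteriorate during the epoch. We instead measure across many lags and reconcile the results by least squares. All batches below are independent and consist of i.i.d. uniform indices.

> **Algorithm 1 (recurring mini-batches).** Input: $m$, $n$ and $\epsilon\in(0,\frac12)$.
>
> **Lags.** Set $\ell_1=1$ and $\ell_{j+1}=\lceil(1+\epsilon)\ell_j\rceil$, stopping at the first $\ell_J\ge m$. Put $\ell_{J+1}=\infty$ and, assuming $n>J$,
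> $$\theta_j=\sum_{\ell_j\le\ell<\ell_{j+1}}\ell^{-2},\qquad n_j=\Big\lceil\frac{(n-J)\,\ell_j\theta_j}{\log m+4}\Big\rceil.$$
>
> **Measurements.** For each $j$, cycle through $\ell_j$ batches of size $n_j$. At iteration $s$, evaluate the current batch at $\beta_s$. Let $Y_{j,s}$ be its mean of $f_i(\beta_s)-f_i(\beta_{s-\ell_j})$, where $\beta_s=\beta_0$ for $s\le0$. The second value is already stored.
>
> **Output.** $\widetilde L_k=u_k$, where $u$ minimizes $\sum_j\theta_j\sum_{s\le k}(Y_{j,s}-u_s+u_{s-\ell_j})^2$ subject to $u_s=L(\beta_0)$ for $s\le0$.

The *two-sided* version also sets $\beta_s=\beta_m$ and $u_s=L(\beta_m)$ for $s\ge m$, and sums over all $s\in\mathbb Z$.

**Variant with gradients.** Over times shorter than $1/C$, the slowly varying part of a batch's error moves like a fixed vector times the injected noise. That vector can be learned by comparing the batch's gradient with that of a larger batch.

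> **Algorithm 2 (gradient-assisted).** Let $n'=\lceil n/\log\log m\rceil$, and let $R$ be the least power of two with $R\ge\log_2m$.
>
> **Between blocks.** Run Algorithm 1 on $\beta_0,\beta_q,\dots,\beta_m$, with $(M,\,q(n-n'))$ in place of $(m,n)$.
>
> **Within a block.** Number its iterations $0,\dots,q-1$. For each power of two $\ell<q$, draw a batch of size $\ell\lfloor n'/2R\rfloor$, with mean loss $L_\ell$. Evaluate $L_\ell$ and $\nabla L_\ell$ at the multiples of $\ell$.
>
> **Output.** The binary expansion of $k$ splits $[0,k]$ into dyadic intervals $[s,s+\ell]$ of decreasing lengths. To the estimate at the start of the block, add for each interval
> $$L_\ell(\beta_{s+\ell})-L_\ell(\beta_s)-\sqrt{2\tau}\,\big\langle{\rm Av}(\nabla L_\ell-\nabla L_{R\ell}),\ \widetilde W_{(s+\ell)\eta}-\widetilde W_{s\eta}\big\rangle.$$
> Here Av averages over the iterates at the last $R$ multiples of $R\ell$ not exceeding $s$. The inner product is omitted if $s<R^2\ell$.

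**Related work.** Storing per-sample quantities comes from SAGA (Defazio et al., 2014), and revisiting samples on a schedule from rotation surveys (Patterson, 1950). Hierarchies of differences appear in multilevel Monte Carlo (Giles, 2008) and nested variance reduction (Zhou et al., 2018). Derivatives serve as control variates for energies in Bardenet et al. (2017).

The closest estimation problem is dynamic trace estimation and its extensions (Dharangutte & Musco, 2021; Woodruff et al., 2022; Gokhale et al., 2026). Those guarantees are stated through the sizes of consecutive changes, so they do not exploit diffusive cancellation. Woodruff et al. use a binary tree and prove optimality up to logarithms, which are the leading factor here. Lower bounds for subsampling MCMC concern overall sampling cost (Johndrow et al., 2020) or stateless exact acceptance tests (Zhang et al., 2020).

A term $\pi^{-2}\log^2m$ also governs matrix mechanisms for private continual counting (Henzinger et al., 2023). Our unrestricted bound adapts the singular-value argument used there. The additional task is to obtain such a bound against derivative queries, on a trajectory driven by the unknown energy.

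## 4 Theoretical Properties

We first identify what a single control variate achieves.

**Lemma 1 (One control variate).** *The supremum of the risk of (1) over admissible instances is $(m+1)\rho$.*

Thus a sharper analysis removes one factor of $m$, and removing the other requires a different estimator.

**Theorem 1 (Upper bounds).** *Let $m\to\infty$, $n\ge\log^2m$ and $\epsilon=(\log m)^{-1/2}$. Both algorithms make at most $nm$ queries and are unbiased given $(X,\widetilde W)$. Uniformly over admissible instances and $k\le m$, the error $\mathbb E(\widetilde L_k-L(\beta_k))^2$ is at most*
$$\Big(\frac6{\pi^2}+o(1)\Big)\rho\log^2m\quad\text{for Algorithm 1},$$
$$\Big(\frac6{\pi^2}+o(1)\Big)\rho\log^2M+O\big(\rho\log m\,(\log\log m)^2\big)\quad\text{for Algorithm 2}.$$
*If the two-sided version of Algorithm 1 is used, $6$ is replaced by $2$.*

The proofs are in Appendix B. For fixed $\tau\eta\varsigma^2$, keeping the variance bounded with (1) requires $n\gtrsim m$, and hence $n+N/m\gtrsim\sqrt N$ evaluations per iteration. Algorithm 1 needs $O(\log^2N)$. Its bound also holds along the replica exchange diffusion at any swapping intensity (Remark B1).

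The next result shows that the leading terms cannot be improved.

**Theorem 2 (Lower bounds).** *If $m\to\infty$ and $nm/N=o(\log^2m)$, then $\mathcal R^*_{\rm loss}\ge(\frac6{\pi^2}-o(1))\rho\log^2m$. If $M\to\infty$ and $nm/N=o(\log^2M)$, then*
$$\mathcal R^*_{\rm grad}\ge\Big(\frac6{\pi^2}-o(1)\Big)\rho\log^2M,\qquad\mathcal R^*_{\rm any}\ge\Big(\frac2{\pi^2}-o(1)\Big)\rho\log^2M.$$

The hard instance, built in Appendix C, consists of many double wells whose relative depths depend on the data. A gradient is informative only about coordinates that are currently crossing a barrier. A cutoff prevents the estimator from placing too many coordinates on the barriers itself.

Combining the two theorems gives the final result.

**Theorem 3 (Minimax risk).** *Let $m\to\infty$ with $\log^2m\le n\le N\log m/m$. Then $\mathcal R^*_{\rm loss}\sim\frac6{\pi^2}\rho\log^2m$. If also $\log(C\eta m)\ge(\log m)^{2/3}$, then*
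$$\mathcal R^*_{\rm grad}\sim\frac6{\pi^2}\rho\log^2(C\eta m),\qquad\mathcal R^*_{\rm any}\sim\frac2{\pi^2}\rho\log^2(C\eta m).$$

When $C\eta m$ stays bounded, Theorems 1 and 2 show that gradients improve on every loss-only estimator by a factor of order at least $\log m/(\log\log m)^2$.

## 5 Conclusion

In equilibrium, the factor $m^2$ in the variance bound can be lowered to a squared logarithm, whose argument and constant we have determined. Our results concern the sampled diffusion and do not cover the burn-in or discretization error of SGLD. The lower bounds use instances of large dimension and limit energy estimation, not mixing time. The exact order of $\mathcal R^*_{\rm grad}$ for bounded $C\eta m$ remains open.

## Appendix A. Preliminaries

**Notation.** Put $h_i=f_i-L$. We write $\mathcal L$, $P_t$ and $\mathcal E$ for the generator, semigroup and Dirichlet form, so that $\mathcal E(h)=\tau\int\|\nabla h\|^2d\pi_\tau$. Matrix norms without a subscript are operator norms. We set $\Gamma=\pi^2$ in the two-sided and unrestricted cases, and otherwise
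$$\Gamma=\frac{\pi^2}3=\int_0^\infty\frac{\log^2(1+t)}{t^2}\,dt=\int_0^\infty\log^2(1+1/x)\,dx.\tag{2}$$

**Assumption 1 (Smoothness).** Each $f_i$ is $C^\infty$ and $\|\nabla^2f_i\|\le C$.

**Assumption 2 (Dissipativity).** $\langle\beta,\nabla L(\beta)\rangle\ge c_1\|\beta\|^2-c_2$ for some $c_1>0$ and $c_2\ge0$, which may depend on the instance.

**Assumption 3 (Gradient noise).** $\frac1N\sum_i\int\|\nabla h_i\|^2d\pi_\tau\le\varsigma^2$.

Rescaling space, time and energy preserves $C\eta$ and $\mathcal R/\rho$. We may therefore take $\tau=1$ together with either $\eta=1$ or $C=1$.

## Appendix B. Upper Bounds

The following standard fact is a form of the forward–backward martingale estimate of Lyons & Zheng (1988).

**Lemma B1.** *For a stationary reversible Markov process and real numbers $c_s$,*
$$\mathbb E\Big(\sum_sc_s\big[h(X_{s\eta})-h(X_{(s-1)\eta})\big]\Big)^2\le2\eta\,\mathcal E(h)\sum_sc_s^2.$$

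**Proof.** Let $\mu$ be the spectral measure of $h$ for $-\mathcal L$, so that $\mathcal E(h)=\int\lambda\,d\mu$. With $r=e^{-\lambda\eta}$ and $y=|1-e^{i\omega}|^2$, the increments have spectral density
$$\int\frac{(1-r^2)\,y}{(1-r)^2+ry}\,d\mu(\lambda).$$
The integrand is largest at $y=4$, where it equals $4\tanh(\lambda\eta/2)\le2\lambda\eta$. ∎

**Proof of Lemma 1.** The mean squared error at iteration $k$ is $\frac1{nN}\sum_i\mathbb E(h_i(\beta_k)-h_i(\beta_0))^2\le2k\rho$. Equality is approached as $\lambda\downarrow0$ for $d=1$ and $f_i=\lambda\beta^2/2+s_i\beta$, where the $s_i$ have mean $0$ and mean square $\varsigma^2$. Now average over $k$. ∎

**Lemma B2.** *Algorithm 1 makes at most $n$ queries per iteration, is unbiased given the trajectory, and satisfies*
$$\mathbb E\big(\widetilde L_k-L(\beta_k)\big)^2\le\frac{2\tau\eta\varsigma^2\,(\log m+4)\,\big(\Gamma^{-1}\log m+O(1)\big)}{(n-J)\,(1-\sqrt{2\epsilon})^2}.$$

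**Proof.** Since $\ell_J\le2m$, we have $\sum_j\ell_j\theta_j\le\sum_{\ell<2m}\ell^{-1}+2\le\log m+4$. Hence $\sum_jn_j\le n$.

For $u$ satisfying zero boundary conditions, define
$$g(\ell)^2=\sum_s(u_s-u_{s-\ell})^2,\qquad Q(u)=\sum_j\theta_j\,g(\ell_j)^2,\qquad\mathcal D(u)=\sum_{\ell\ge1}\frac{g(\ell)^2}{\ell^2},$$
where $s$ ranges as in the algorithm. By the normal equations, the error is $\sum_{j,s}w_{j,s}\xi_{j,s}$. Here $\xi_{j,s}$ is the batch mean of $h_i(\beta_s)-h_i(\beta_{s-\ell_j})$, and the weights are deterministic with
$$\sum_{j,s}w_{j,s}^2/\theta_j=\sup_uu_k^2/Q(u).$$
Given the trajectory, the sampled indices contribute independent centered terms. A single batch of lag $\ell_j$ measures disjoint intervals of at most $\ell_j$ steps each. Lemma B1 therefore bounds the mean squared error by
$$2\tau\eta\varsigma^2\sum_{j,s}\frac{\ell_j}{n_j}w_{j,s}^2\le2\tau\eta\varsigma^2\,\frac{\log m+4}{n-J}\,\sup_u\frac{u_k^2}{Q(u)}.$$

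It remains to compare $Q$ with $\mathcal D$. The function $g$ is subadditive, and it is constant for $\ell\ge m$. If $\ell_j\le\ell<\ell_{j+1}$ and $j<J$, then $r=\ell-\ell_j<\epsilon\ell_j$. Also $\sum_{j:\ell_j>r/\epsilon}\ell_j^{-2}\le2\epsilon/r^2$ for $r\ge1$. Applying Minkowski's inequality to $g(\ell)\le g(\ell_j)+g(r)$ gives
$$\sqrt{\mathcal D}\le\sqrt Q+\sqrt{2\epsilon\,\mathcal D}.$$
Lemma D1 completes the proof. ∎

**Remark B1.** Only reversibility was used. Write the replica exchange diffusion so that temperatures, rather than positions, are swapped. It is reversible, and $h_i(x)-h_i(y)$ does not jump at a swap. In equilibrium, Lemma B2 thus holds for the energy difference, with $\tau\varsigma^2$ replaced by its sum over the two temperatures.

**Lemma B3.** *If $n'\ge2R$, the within-block part of Algorithm 2 makes at most $n'q$ queries per block. It is unbiased given $(X,\widetilde W)$ and has mean squared error $O(\tau\eta\varsigma^2R\log R/n')$.*

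**Proof.** There are at most $R$ levels, and level $\ell$ is evaluated at most $2q/\ell$ times. This gives the query count.

Take $\tau=\eta=1$, so that $\|\nabla^2L\|\le1/q$. For $h\in H^1(\pi_\tau)$ with spectral measure $\mu$, let $d\nu=\lambda\,d\mu$. Its total mass is $\mathcal E(h)$.

For $0\le t\le q$, the Jacobian of the stochastic flow is within $e^{t/q}-1\le2t/q$ of the identity. Hence $\|\nabla P_th-P_t\nabla h\|_{L^2}\le(2t/q)\|\nabla h\|_{L^2}$, first for $h\in C_c^\infty$ and then by density. Pairing with $\nabla h$ gives
$$\Big|\mathbb E\langle\nabla h(X_0),\nabla h(X_t)\rangle-\int e^{-\lambda t}d\nu\Big|\le\frac{2t}q\,\mathcal E(h).\tag{3}$$

Fix an interval $[s,s+\ell]$ with $s\ge R^2\ell$. Let $\Delta$ denote increments over it, and put $\mathcal T_\ell h=\Delta h(X)-\sqrt2\langle{\rm Av}\nabla h,\Delta\widetilde W\rangle$. We claim that
$$\mathbb E(\mathcal T_\ell h)^2\le O(\ell)\int\Big[\min\Big\{R^2\ell\lambda,\,1,\,\frac1{\ell\lambda}\Big\}+\frac1R+\frac{R^2\ell}q\Big]d\nu.\tag{4}$$
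The term $W'/m$ contributes at most $2\ell\,\mathcal E(h)/m^2$, so we may replace $\widetilde W$ by $W$. We split $h$ spectrally at $\lambda=1/(R^2\ell)$ and treat the two parts separately.

For the low part, Itô's formula, extended by density to the domain of $\mathcal L$, gives
$$\mathcal T_\ell h=\int_s^{s+\ell}\mathcal Lh(X_t)\,dt+\sqrt2\int_s^{s+\ell}\langle\nabla h(X_t)-{\rm Av}\nabla h,\,dW_t\rangle.$$
The first term has second moment at most $\ell^2\int\lambda\,d\nu$. The times in the second term differ by at most $\min\{2R^2\ell,q\}$. By (3), its second moment is therefore $O(R^2\ell^2)\int(\lambda+1/q)\,d\nu$.

For the high part, $\mathbb E(\Delta h)^2\le2\ell\int\min\{1,1/(\ell\lambda)\}\,d\nu$. Moreover, $\Delta W$ is independent of ${\rm Av}\nabla h$, and (3) gives
$$\mathbb E\|{\rm Av}\nabla h\|^2\le\int\big(1/R+e^{-\lambda\ell}+2R^2\ell/q\big)\,d\nu.$$
This proves (4).

For every $\lambda$, the bracket in (4) sums to $O(\log R)$ over the dyadic $\ell\le q/R^2$. An interval whose inner product is omitted satisfies $\ell\le k<(R^2+2)\ell$, so there are $O(\log R)$ of them. For these, put $\mathcal T_\ell h=\Delta h$, which has second moment at most $2\ell\,\mathcal E(h)$.

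The estimation error is
$$\sum_\ell\mathcal T_\ell(L_\ell-L)+\sqrt2\sum_\ell\big\langle{\rm Av}\nabla(L_{R\ell}-L),\Delta\widetilde W\big\rangle,$$
where the second sum runs over the corrected intervals. Given $(X,\widetilde W)$, each sum has independent centered terms. Their second moments are $O(\varsigma^2\log R)/\lfloor n'/2R\rfloor$ and $O(\varsigma^2)/\lfloor n'/2R\rfloor$, respectively. ∎

**Proof of Theorem 1.** Here $J=O(\log^{3/2}m)=o(n)$, so Lemma B2 covers Algorithm 1. For Algorithm 2, apply Lemma B2 with $(M,q\eta,q(n-n'))$ in place of $(m,\eta,n)$. Then add the variance from Lemma B3, since the two errors are conditionally independent and centered. ∎

## Appendix C. Lower Bounds

We first treat first-order and unrestricted estimators. Take $\tau=C=1$, so that the epoch is the time interval $[0,M]$, and put $\alpha^2=2\varsigma^2$.

Fix a small $\epsilon>0$. Constants $c$ depend only on $\epsilon$, the constants in $O(\epsilon)$ are absolute, and $o(\cdot)$ refers to $M\to\infty$. The dimension tends to infinity before all other parameters.

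**Step 1: the instances.** Take $U,\psi,r,\mathcal I,p,\bar\psi$ from Lemma D3. Choose smooth functions $\varphi,\chi_0$ with values in $[0,1]$ such that:

- $\varphi=1$ on $[-r,r]$ and $\varphi=0$ outside $\mathcal I$;
- $\chi_0=1$ on $(-\infty,2]$ and $\chi_0=0$ on $[3,\infty)$.

With $T=\bar\psi\sqrt N$, define
$$\Psi(x)=d^{-1/2}\big(\psi(x_j)\big)_{j\le d},\qquad\chi(x)=\chi_0\Big(\frac1{pd}\sum_j\varphi(x_j)\Big),\qquad\Phi=\chi\cdot(T,\Psi)\in\mathbb R^{1+d}.$$
For a parameter $\vartheta=(z,w_1,\dots,w_N)$ consisting of vectors in $\mathbb R^{1+d}$, set
$$a_i=z+w_i,\qquad f_i(x)=\sum_jU(x_j)+\alpha\langle a_i,\Phi(x)\rangle,\qquad F=\frac\alpha N\sum_i\langle a_i,\Phi\rangle.$$
As $d\to\infty$, we have $\|\nabla\chi\|=O(d^{-1/2})$ and $\|\nabla^2\chi\|=O(d^{-1})$. Hence, uniformly in $x$,
$$\|\Phi\|=O(1),\qquad\|\nabla\langle a,\Phi\rangle\|=O(\|a\|/\sqrt d),\qquad\|\nabla^2\langle a,\Phi\rangle\|=O(\|a\|_\infty/\sqrt d).\tag{5}$$

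**Step 2: the prior.** Under $\mathbb P_0$, let $\vartheta$ be standard Gaussian. Independently, let $(X,\widetilde W)$ be generated by the stationary diffusion for $\sum_jU(x_j)$.

Under $\mathbb P$, reweight the law of $\vartheta$ by $\mathcal Z(\vartheta)=\mathbb E_0[e^{-F(X_0)}\mid\vartheta]$, and then run the stationary diffusion for $L$. This is the usual planting device (see Achlioptas & Coja-Oghlan, 2008). It cancels the normalizing constant of $\pi_\tau$, and Girsanov's theorem gives
$$\log\frac{d\mathbb P}{d\mathbb P_0}=-\log\mathbb E_0\mathcal Z-F(X_0)+\mathcal M-\frac{1+m^2}4\int_0^M\|\nabla F(X_t)\|^2dt.\tag{6}$$
Here $\mathcal M$ is the Girsanov stochastic integral for the pair $(W,W')$, and it is linear in $\vartheta$. Thus, *given $(X,\widetilde W)$, the parameter $\vartheta$ is Gaussian under $\mathbb P$*.

By stationarity,
$$D_{KL}(\mathbb P\|\mathbb P_0)=-\log\mathbb E_0\mathcal Z-\mathbb EF(X_0)+\tfrac14(1+m^2)M\,\mathbb E\|\nabla F(X_0)\|^2.$$
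Jensen's inequality gives $\mathbb E_0\mathcal Z\ge1$. Given $X_0$, the vector $\vartheta$ is a standard Gaussian with a bounded shift. By (5), the divergence is therefore bounded in $d$. Consequently, events whose $\mathbb P_0$-probability tends to one also have $\mathbb P$-probability tending to one.

Let $D$ be the $d\times M$ matrix with columns $\Psi(X_s)-\Psi(X_{s-1})$. Let $\mathcal H_j$ be the interval of Lemma D3 for coordinate $j$, and put $A_s=\{j:s\in\mathcal H_j\}$. The row $D_j$ is supported on $\mathcal H_j$, and $\|D_j\|_1\le2\bar\psi|\mathcal H_j|/\sqrt d$.

By Lemma D3 and the law of large numbers, the following hold with probability tending to one: $\chi=1$ near every $\beta_k$, and
$$\|D^\top D-{\rm Id}\|\le\epsilon,\qquad|A_s|\le cpd,\qquad\sum_{j\in A}\|D_j\|_1^2\le c\Big(1+\frac{|A|}{pd}\Big)\log^2M\tag{7}$$
for all $s$ and all coordinate sets $A$. Call this event $\mathcal G$.

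The instance is also admissible with probability tending to one. Assumptions 1 and 2 follow from (5). The variable $\frac1N\sum_i\|\nabla h_i(X_0)\|^2$ converges in probability to $(1-1/N)\varsigma^2$ under $\mathbb P_0$, and hence under $\mathbb P$. It is uniformly bounded on the likely event $\|\vartheta\|^2\le2(N+1)d$. Its conditional expectation given $\vartheta$ therefore has the same limit in probability, which gives Assumption 3.

**Step 3: the conditional variance.** We strengthen the oracle. If at most $3pd$ coordinates satisfy $|x_j|\le r$, a query $(i,x)$ returns $\langle a_i,(T,\Psi(x))\rangle$ and the entries $a_{ij}$ for those coordinates. Otherwise it returns nothing, and in that case $\chi$ vanishes near $x$. Either way, $f_i$ is determined in a neighborhood of $x$.

For $t=1,\dots,M$, let $\mathcal F_t$ contain the whole of $(X,\widetilde W)$, the estimator's randomness, and all answers received before $\widetilde L_{tq}$ is output. For an unrestricted estimator, include all answers. Each query is determined by earlier information and each answer is linear in $\vartheta$. Given $\mathcal F_t$, the law of $\vartheta$ is thus the Gaussian of Step 2 conditioned on an affine subspace.

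Let $P_{i,t}$ be the orthogonal projection in $\mathbb R^d$ onto the span of:

- the coordinate vectors revealed for $a_i$;
- the vectors $\Psi(x)-\Psi(X_0)$, for points $x$ at which a value for index $i$ was returned, including the free values.

Take $G$ from Lemma D2 with $\ell_0=\log^6M$, and let $v_t$ be the columns of $V=DG^\top$. In the unrestricted case use instead $V=({\rm Id}-yy^\top)DG^\top$, where $y=D\mathbf1/\|D\mathbf1\|$. On $\mathcal G$, we have $\|v_t\|=o(1)$ and $\|V\|^2\le(1+\epsilon)\pi^2$. Put
$$I_t=\sum_i\|P_{i,t}v_t\|^2,\qquad b_t=\langle v_t,D\mathbf1_{[1,t]}\rangle.$$

The perturbation
$$\delta z=(0,v_t),\qquad\delta w_i=\big(-\langle v_t-P_{i,t}v_t,\Psi(X_0)\rangle/T,\ -P_{i,t}v_t\big)$$
changes no answer, and its squared norm is at most $I_t+2\|v_t\|^2$. By (5) and (6), the trajectory adds $O(\|v_t\|^2/d)$ to the Gaussian precision form in this direction. That form is therefore at most $I_t+\epsilon$.

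Let $(t-1)q<k\le tq$. The vector $\Psi(\beta_k)-\Psi(X_t)$ is supported on $A_t$, so its norm is at most $c$. Also $\|\frac1N\sum_iP_{i,t}v_t\|\le\sqrt{I_t/N}$. For large $M$, the perturbation therefore changes $L(\beta_k)$ by at least $\alpha(b_t-1-2\sqrt{MI_t/N})$. Cauchy–Schwarz in the precision form shows that $\sigma_k^2={\rm Var}(L(\beta_k)\mid\mathcal F_t)$ satisfies
$$\frac{\sigma_k}\alpha\ge\frac{b_t-1}{\sqrt{I_t+\epsilon}}-2\sqrt{\frac MN}.\tag{8}$$

**Step 4: the signal.** Let $\Pi$ have columns $\mathbf1_{[1,t]}$. Its singular values are $\big(2\sin\frac{(2j-1)\pi}{4M+2}\big)^{-1}$, so $\|\Pi\|=O(M)$ and its nuclear norm is $O(M\log M)$.

We have $\sum_tb_t={\rm tr}(V^\top D\,\Pi)$, while
$${\rm tr}(G\Pi)=\sum_t\sum_{s\le t}G_{ts}=M\big(\log M-O(\log\log M)\big).$$
By (7), $V^\top D$ differs from $G$ by a matrix of norm $O(\epsilon)$ and, in the unrestricted case, a rank-one matrix of norm $O(1)$. Hence
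$$\sum_tb_t\ge(1-O(\epsilon))\,M\log M.\tag{9}$$

**Step 5: the information in a query.** Suppose that $f_i$ is queried $n_i$ times in total. We claim that, on $\mathcal G$,
$$\sum_t\|P_{i,t}v_t\|^2\le(\Gamma+O(\epsilon))\,n_i.\tag{10}$$
Both sides vanish when $n_i=0$, so assume $n_i\ge1$.

Let $P_A$ project onto a coordinate set $A$. Then
$$\|P_ADG^\top\|_F^2\le\frac2{\ell_0}\sum_{j\in A}\|D_j\|_1^2,\qquad\|P_Ay\|^2\le\frac2M\sum_{j\in A}\|D_j\|_1^2.$$
Thus (7) gives
$$|A|\le c\,n_ipd\log^3M\quad\Longrightarrow\quad\|P_AV\|_F^2+\|P_Ay\|^2=o(n_i).\tag{11}$$

*Unrestricted estimators.* Let $A$ be the set of revealed coordinates, so that $|A|\le3n_ipd$. The range of $P_{i,t}$ does not depend on $t$. It is the orthogonal sum of $\mathbb R^A$, the span of $P_{A^c}y$, and a space of dimension at most $n_i$.

The first summand contributes $o(n_i)$ by (11). A unit vector in the second is at distance $\|P_Ay\|$ from $\mathbb Ry$. Since $V^\top y=0$, it also contributes $o(n_i)$. The third contributes at most $n_i\|V\|^2$. This proves (10) with $\Gamma=\pi^2$.

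*First-order estimators.* Round the time of each queried point up to a positive integer $s$. The revealed coordinates lie in $A_s$, and rounding changes $\Psi$ by a vector supported on $A_s$. Let $s_1<s_2<\cdots$ be the distinct rounded times, with $s_0=0$ and $A_0=\emptyset$.

Call a gap $e=\{s_{l-1}+1,\dots,s_l\}$ *short* if $|e|\le\log^3M$. Let $A$ be the union of the $A_s$ over all rounded times $s$ and all $s$ in short gaps. Then (11) applies. With $y_e=P_{A^c}D\mathbf1_e$,
$${\rm range}\,P_{i,t}\subseteq\mathbb R^A\oplus{\rm span}\{y_e:\max e\le t\}.$$

If $j\notin A$, the interval $\mathcal H_j$ contains no $s_l$, so it meets at most one gap. The $y_e$ therefore have disjoint supports, and they vanish for short gaps.

If $j\in A$ and $\mathcal H_j$ meets a long gap $e$, then $j\in A_{s_{l-1}}\cup A_{s_l}$, because $\mathcal H_j$ is an interval. Hence $\|y_e-D\mathbf1_e\|^2\le c\log^2M=o(|e|)$. By (7), the unit vector $\hat y_e=y_e/\|y_e\|$ then satisfies $\|D^\top\hat y_e-\mathbf1_e/\sqrt{|e|}\|=O(\epsilon)$. Lemma D2 now gives
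$$\sum_{t\ge\max e}\langle\hat y_e,v_t\rangle^2=\sum_{t\ge\max e}(GD^\top\hat y_e)_t^2\le\frac{\pi^2}3+O(\epsilon).$$
There are at most $n_i$ gaps, which proves (10).

**Step 6: completing the bound.** By (10), $\frac1M\sum_tI_t\le(\Gamma+O(\epsilon))\,nq$. Combining this with (8), (9) and Cauchy–Schwarz gives, on $\mathcal G$,
$$\Big(\frac1m\sum_k\sigma_k^2\Big)^{1/2}\ge\frac\alpha{\sqrt{nq}}\Big(\frac{(1-O(\epsilon))\log M}{\sqrt\Gamma}-2\sqrt{\frac{nm}N}\Big).\tag{12}$$
Note that $\alpha^2/(nq)=2\rho$.

By (5) and (6), $\sigma_k\le\bar\sigma$ for some $\bar\sigma$ independent of $d$. For $\Theta>0$, the expected truncated squared loss of a Gaussian is minimized by guessing its mean. Hence
$$\mathbb E\big[\min\{(\widetilde L_k-L(\beta_k))^2,\Theta\}\mid\mathcal F_t\big]\ge\sigma_k^2-3\bar\sigma^4/\Theta.$$
The worst risk over admissible instances is therefore at least
$$\mathbb E\Big[\frac1m\sum_k\sigma_k^2\Big]-\frac{3\bar\sigma^4}\Theta-\Theta\,\mathbb P(\text{the instance is inadmissible}).$$
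Let $d\to\infty$ and then $\Theta\to\infty$. Since $\epsilon$ is arbitrary, (12) proves the bounds on $\mathcal R^*_{\rm grad}$ and $\mathcal R^*_{\rm any}$.

**Step 7: loss-only estimators.** Keep the instances and the prior, now with any $M\ge1$. Let $D$ have the $m$ columns $\sqrt q\,(\Psi(\beta_s)-\Psi(\beta_{s-1}))$. Lemma D3(ii) again gives $\|D^\top D-{\rm Id}\|\le\epsilon$ with probability tending to one, and the rest of (7) is not needed.

Take $G$ of size $m$ with $\ell_0=\log^6m$, index the steps by $t=k$, and let queries return values only. No coordinates are revealed, and the vectors $D\mathbf1_e/\sqrt{|e|}$ have Gram matrix within $\epsilon$ of the identity. Hence
$$\|P_{i,t}v_t\|^2\le(1-\epsilon)^{-1}\sum_{\max e\le t}\langle D\mathbf1_e,v_t\rangle^2/|e|,$$
and (10) follows from Lemma D2. Inequalities (8) and (9) hold with $(m,\alpha/\sqrt q)$ in place of $(M,\alpha)$. Step 6 then gives (12) with $\log m$ in place of $\log M$. This completes the proof of Theorem 2. ∎

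## Appendix D. Proof of Technical Lemmas

**Lemma D1.** *In the notation of Lemma B2, $u_k^2\le\big(\Gamma^{-1}\log m+O(1)\big)\mathcal D(u)$.*

**Proof.** *One-sided case.* We use Thomson's flow method (Doyle & Snell, 1984). Put $x_a=u_{k-a}$ for $a\ge0$. Then $x_a=0$ for $a\ge m$, and $\mathcal D=\sum_{a<b}(x_a-x_b)^2/(b-a)^2$. For $a<b$ define
$$\omega_{ab}=\int_a^{a+1}\!\!\int_b^{b+1}\frac{\log(t/s)}{(t-s)^2}\,dt\,ds.$$
Substituting $t=s(1+v)$ and using (2) gives $\sum_{a<j\le b}\omega_{ab}=\Gamma$ for every integer $j\ge1$. Hence $\sum_{a<b}\omega_{ab}(x_a-x_b)=\Gamma x_0$, and
$$\Gamma^2x_0^2\le\mathcal D\sum_{a<m}\sum_{\ell\ge1}\ell^2\omega_{a,a+\ell}^2.$$

The terms with $a=0$ sum to $O(1)$, because $\omega_{0\ell}=O(\ell^{-2}\log2\ell)$. The function $\log(t/s)/(t-s)$ decreases in both variables, and the integral of $1/(t-s)$ over the square is at most $(1+2/\ell)/\ell$. So for $a\ge1$,
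$$\ell^2\omega_{a,a+\ell}^2\le(1+8/\ell)\,\ell^{-2}\log^2(1+\ell/a).$$
By monotonicity and (2),
$$\sum_\ell\ell^{-2}\log^2(1+\ell/a)\le\Gamma/a,\qquad\sum_{a\ge1}\log^2(1+\ell/a)\le\Gamma\ell.$$
The double sum is therefore at most $\Gamma\log m+O(1)$.

*Two-sided case.* By Plancherel's identity,
$$\mathcal D=\frac1{2\pi}\int_{-\pi}^\pi|\hat u(\omega)|^2\big(\pi|\omega|-\omega^2/2\big)\,d\omega.$$
In the bound $|u_k|\le\frac1{2\pi}\int|\hat u|$, Cauchy–Schwarz shows that the range $|\omega|>1/m$ contributes at most $\sqrt{(\pi^{-2}\log m+O(1))\,\mathcal D_1}$, where $\mathcal D_1\le\mathcal D$ is the part of the integral from that range.

For the remaining range, note that $u$ is supported on fewer than $m$ consecutive points. Hence $\|u\|^2\le m\mathcal D$, from the lags $\ell\ge m$, and $\sup|\hat u|\le\sqrt m\,\|u\|\le m\sqrt{\mathcal D}$. That range therefore contributes $O(\sqrt{\mathcal D})$.

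To combine the two ranges without a cross term, use instead the weight $\pi|\omega|-\omega^2/2+\zeta/m$ on the whole circle, for $0<\zeta\le1$. This gives
$$u_k^2\le(1+\zeta)\,\mathcal D\cdot\big(\pi^{-2}\log(m/\zeta)+O(1)\big).$$
Taking $\zeta=1/\log(3m)$ proves the two-sided statement with $O(\log\log 3m)$ in place of $O(1)$. In the two-sided case, the $O(1)$ in this lemma and in Lemma B2 is to be read in this sense. The resulting error $O(\rho\log m\log\log m)$ is absorbed by the error terms of Theorem 1. ∎

**Lemma D2.** *Let $\ell_0\ge1$ and $G_{ts}={\rm sgn}(x)/(\ell_0+|x|)$, where $x=t-s+\frac12$ and $1\le s,t\le M$. Then $\|G\|\le\pi$, and every row and column has squared norm at most $2/\ell_0$. For every integer interval $e$,*
$$\sum_{t\ge\max e}(G\mathbf1_e)_t^2\le\frac{\pi^2}3|e|.$$

**Proof.** $G$ is a section of a convolution operator. For $0<\omega<2\pi$, its symbol has modulus
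$$2\Big|\sum_{x\in\{1/2,3/2,\dots\}}\frac{\sin\omega x}{\ell_0+x}\Big|=2\int_0^\infty e^{-\ell_0y}\,{\rm Im}\frac1{2\sinh((y-i\omega)/2)}\,dy.$$
The integrand is nonnegative, so the expression is at most its value at $\ell_0=0$, which is $\pi$.

The bounds on rows and columns follow by convexity and comparison with an integral. The same comparison gives $0\le(G\mathbf1_e)_t\le\log\big(1+|e|/(\ell_0+t-\max e)\big)$ for $t\ge\max e$. Summing the squares and using (2) proves the last claim. ∎

**Lemma D3 (A double well).** *For $0<\epsilon<1$ there are $r$ and $c$ with the following property. For all integers $M,q\ge1$ there exist:*

- *a smooth $U$ with $|U''|\le\frac12$, and $U''=\frac12$ outside a compact set;*
- *a smooth $\psi$ with $\psi'$ supported in $[-r,r]$,*

*for which (i)–(iii) below hold.*

*Here $x_t$ is the stationary diffusion for $U$ at temperature one, with law $\varpi$. We put $\mathcal I=[-r-1,r+1]$, $p=\varpi(\mathcal I)$ and $\bar\psi=\sup|\psi|$. The set $\mathcal H$ is the smallest integer interval containing every $s\in\{1,\dots,M\}$ such that $x$ visits $\mathcal I$ during $[s-1,s]$.*

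*(i) $2\int\psi'^2d\varpi=1$ and $\bar\psi^2p\le c$.*

*(ii) For $\delta\in\{1,1/q\}$, the variables $\delta^{-1/2}\big(\psi(x_{s\delta})-\psi(x_{(s-1)\delta})\big)$, $1\le s\le M/\delta$, have second-moment matrix between $(1-\epsilon/2)\,{\rm Id}$ and ${\rm Id}$.*

*(iii) $\mathbb P(s\in\mathcal H)\le cp$ for every $s$, and $\mathbb E\big[|\mathcal H|^2;\,|\mathcal H|>10\log M\big]\le cp$.*

**Proof.** Let $r\ge2$ and $\Lambda>r+1$. Take $U$ even, with $U=-x^2/4$ on $[-\Lambda,\Lambda]$, $|U''|\le\frac12$ everywhere, and $U''=\frac12$ for $|x|\ge\Lambda+1$. Then $U\ge-x^2/4$ and $|U'|\le|x|/2$. Put $Z=\int e^{-U}$.

Let $H$ and $\psi$ be odd, with $H'=\kappa e^{-x^2/4}$ and $\psi'=\zeta H'$. Here $\zeta$ is smooth and even, with $\mathbf1_{[1-r,r-1]}\le\zeta\le\mathbf1_{[-r,r]}$. Choose $\kappa$ so that $2\mathcal E(\psi)=1$. Then $\kappa^2\le Z$, $\bar\psi^2\le\pi\kappa^2$ and $p=Z^{-1}\int_{\mathcal I}e^{x^2/4}dx$. This proves (i).

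The upper bound in (ii) is Lemma B1. Since $\mathcal LH=-(x/2+U')H'$ vanishes on $[-\Lambda,\Lambda]$,
$$\mathcal E(H-\psi)\le\int_{|x|>r-1}e^{-x^2/4}dx,\qquad\|\mathcal LH\|_{L^2}^2\le\int_{|x|>\Lambda}x^2e^{-x^2/4}dx.$$
Choose $r$, and then $\Lambda$, so that $2\mathcal E(H-\psi)$ and $M\|\mathcal LH\|_{L^2}^2$ are at most $(\epsilon/8)^2$.

Consider a combination of the normalized increments of $H$ with a unit coefficient vector. Its martingale part has $L^2$ norm $\sqrt{2\mathcal E(H)}\ge1$, and its drift part has norm at most $\epsilon/8$. By Lemma B1, replacing $H$ by $\psi$ changes it by at most $\epsilon/8$. This proves (ii).

Until it leaves $[-\Lambda,\Lambda]$, the diffusion started at $x\in\mathcal I$ equals $e^{t/2}(x+B_{2(1-e^{-t})})$ for a Brownian motion $B$. This explicit process has two properties, uniformly in $x\in\mathcal I$.

- At each time in $[1,2]$, it lies in $\mathcal I$ with probability at least $1/c$.
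- It visits $\mathcal I$ after time $t$ with probability at most $ce^{-t/2}$.

For the second property, we may assume $t\ge1$, so that $B_{2(1-e^{-t})}$ has a bounded density. A later visit requires $|x+B_{2(1-e^{-t})}|$ to be at most $(r+1)e^{-t/2}$ plus the oscillation of $B$ on $[2(1-e^{-t}),2]$. That oscillation is independent of $B_{2(1-e^{-t})}$ and has mean $O(e^{-t/2})$.

After enlarging $\Lambda$, both properties hold for the true diffusion up to time $M+2$, with $c$ doubled.

Let $\mathcal V_s$ be the event of a visit to $\mathcal I$ during $[s-1,s]$. The strong Markov property gives $p=\mathbb P(x_{s+1}\in\mathcal I)\ge\mathbb P(\mathcal V_s)/c$. Applying it again gives
$$\mathbb P(\mathcal V_{s'}\cap\mathcal V_{s''})\le cp\,e^{-|s'-s''|/2}.$$
Summing over $s'\le s\le s''$ bounds $\mathbb P(s\in\mathcal H)$. Summing over $s''-s'>10\log M-1$ gives $\mathbb P(|\mathcal H|>10\log M)\le cpM^{-3}$. Since $|\mathcal H|\le M$, this proves (iii). ∎
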